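# Rational Controllers for Bilinear Systems from Noisy Data: Upper and Lower Bounds on the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares (SOS) designs for unknown bilinear systems search over rational controllers of a user-chosen degree. We ask how large this degree has to be. For a known plant without input constraints, a degree linear in the dimensions suffices. With noisy data, the degree can be exponential. For every odd $m\ge3$, we construct a trajectory of length $O(m)$, with one state and $m$ inputs, for which the SOS design is feasible, but every rational controller that stabilizes all consistent plants has degree at least $2^{m-1}$.

We also prove an upper bound for $n$ states. Suppose that the data have full rank and are strictly consistent with the noise bound, and that the design inequalities can be met at each frozen state with relative margin $\epsilon$. Then a rational controller of degree $O((nm)^{5/2}/\epsilon)$ meets them at all states, whatever the length or conditioning of the data. For $n=1$, this bound covers the SOS certificate as well. A second family of examples requires degree $\Omega(m/(\epsilon\log^3(1/\epsilon)))$, so the exponent of $1/\epsilon$ is optimal among bounds that are polynomial in the dimensions.

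## I. Introduction

Bilinear systems arise as physical models [1] and as Koopman surrogates of nonlinear systems. In discrete time, the product of state and input makes polynomial feedback unsuitable for large states. This motivated the SOS design of rational controllers in [2] and its robust version in [3]. Xie, Berberich, Strässer and Allgöwer [4] obtain such controllers directly from noisy data, within a min-max model predictive control (MPC) scheme. Their approach is extended to Koopman models in [5].

All of these designs leave the controller degree $2\alpha$ to the user. The results of [2] relate the degrees of numerator and denominator, but do not bound them. In [3]–[5], the effect of $\alpha$ is examined numerically, and the remedy suggested for infeasibility is to increase it. This leaves open when to stop, and whether uncertainty can require more complex controllers than a known model does.

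General results do not settle this. Strictly feasible linear matrix inequalities (LMIs) that depend continuously on a parameter in a compact set have polynomial solutions [6], and rational controllers are asymptotically optimal in the setting of [7]. Neither statement bounds the degree. The convergence rates in [8], [9] involve constants that depend on the instance, and [10] concerns certificates for a given polynomial. To our knowledge, no upper or lower bound on $\alpha$ in terms of the problem size is available for the designs in [3]–[5].

In this paper, we prove three such bounds for the design in [4].

1. Under a rank and strict consistency assumption, a relative margin $\epsilon$ guarantees a controller with $\alpha\le210(nm)^{5/2}/\epsilon$. No other property of the data enters. After a small relaxation of the specifications, $\epsilon$ can be replaced by an expression in the tuning parameters alone. For $n=1$, we obtain a solution of the SOS program. For $n\ge2$, we obtain its matrix inequalities at every state, but do not bound the degree of an SOS certificate.
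2. A scalar plant with $m$ inputs and $O(m)$ samples can require degree $2^{m-1}$. This holds for stabilization itself, whatever Lyapunov function or multipliers are used.
3. With longer trajectories, the degree can be of order $m/\epsilon$, up to logarithmic factors.

The upper bound combines determinant maximization, as in [11], with Jackson's kernels [12]. The exponential example uses a folding construction known from polyhedral approximation and neural networks [13], [14]. Related exponential lower bounds appear for parametric linear programs in [13], [15] and for rational approximation in [16]. Here, the oscillation is forced on every continuous stabilizing feedback by a single short trajectory.

Section II recalls the design conditions. Section III proves the upper bound, develops a method for constructing data, and derives the two lower bounds. Section IV gives a concrete instance, and Section V lists the remaining questions.

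**Notations:** We write $\mathbb I_{[a,b]}=\{a,\dots,b\}$, $\|x\|_P^2=x^\top Px$, and $\mathbf e_l$ for the $l$th unit vector. Semicolons stack matrices vertically. The polynomials of degree at most $k$ form the set $\mathbb R[x,k]$. A polynomial matrix is SOS if it equals $V^\top V$ for a polynomial matrix $V$. A polynomial $d$ is strictly SOS if $d-\eta$ is SOS for some $\eta>0$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem Setup

The unknown plant is

$$x_{t+1}=A_sx_t+B_su_t+\tilde B_s(u_t\otimes x_t)+\omega_t,\qquad \|\omega_t\|_G\le1, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and a known $G\succ0$. One trajectory $x_0^d,u_0^d,\dots,u_{T-1}^d,x_T^d$ has been recorded. With $q=n+m+nm$, define

$$z_i=[x_i^d;u_i^d;u_i^d\otimes x_i^d]\in\mathbb R^q,\quad Z=[z_0\ \cdots\ z_{T-1}],\quad X_+=[x_1^d\ \cdots\ x_T^d].$$

The consistent plants form the set

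$$\Sigma=\{\theta=[A\ B\ \tilde B]:\ \|x_{i+1}^d-\theta z_i\|_G\le1\ \text{ for all }i\in\mathbb I_{[0,T-1]}\}.$$

**Assumption 1.** The matrix $Z$ has full row rank, and some $\theta$ satisfies all inequalities defining $\Sigma$ strictly.

A rational controller of degree $2\alpha$ has the form

$$u(x)=\frac{K(x)x}{d(x)},\qquad K\in\mathbb R[x,2\alpha-1]^{m\times n},\quad d\in\mathbb R[x,2\alpha]\text{ strictly SOS}. \tag{2}$$

Fix cost weights $Q,R\succ0$, constraint matrices $S_x,S_u\succ0$, and $c>\lambda_{\min}(Q)$. For $\gamma>0$, $H\succ0$ and multipliers $\sigma\in\mathbb R^T$, let $\Xi(\sigma)$ be the symmetric matrix of the quadratic form

$$w^\top\big(H-\tfrac\gamma cI\big)w+\sum_i\sigma_i\Big[(w^\top x_{i+1}^d-\zeta^\top z_i)^2-w^\top G^{-1}w\Big]+\gamma\|e\|^2 \tag{3}$$

in $(w,\zeta,e)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^{m+n}$. Further, set

$$\Gamma=\begin{bmatrix}0&R^{1/2}&0\\Q^{1/2}&0&0\end{bmatrix},\qquad J=[0;I_q;\Gamma],\qquad J_u=[0\ \ I_m\ \ 0].$$

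Let $\mathcal D$ be the convex set of pairs $(Y,\sigma)\in\mathbb R^{q\times n}\times\mathbb R^T_{\ge0}$ with

$$\begin{bmatrix}\Xi(\sigma)&JYH\\ HY^\top J^\top&H\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}S_u^{-1}&J_uYH\\ HY^\top J_u^\top&H\end{bmatrix}\succeq0. \tag{4}$$

By the Schur complement, multiplying $Y$ by a number in $[0,1]$ preserves membership in $\mathcal D$. For a gain $F\in\mathbb R^{m\times n}$, write $Y_x(F)=[I;F;F\otimes x]$.

A *solution of degree* $2\alpha$ for $(\gamma,H)$ consists of a controller (2) and SOS polynomials $\tau_i\in\mathbb R[x,2\alpha]$ such that

$$\big(Y_x(K(x)/d(x)),\ \tau(x)/d(x)\big)\in\mathcal D\quad\text{for all }x\in\mathbb R^n. \tag{5}$$

It is an *SOS solution* if the corresponding matrices (4), multiplied by $d$, are SOS. Up to a permutation of blocks and the substitution $L=KH$, program (8) of [4] minimizes $\gamma$ over SOS solutions, subject to $x_t^\top H^{-1}x_t\le1$ and $H\preceq S_x^{-1}$. A univariate polynomial matrix that is positive semidefinite on $\mathbb R$ is SOS [17]. Hence, for $n=1$, every solution is an SOS solution.

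With $P=\gamma H^{-1}$, condition (5) implies

$$\|x_{t+1}\|_P^2+\|x_t\|_Q^2+\|u_t\|_R^2\le\|x_t\|_P^2+c\|\omega_t\|^2 \tag{6}$$

for every plant in $\Sigma$. It also implies $\|u(x)\|_{S_u}\le1$ whenever $x^\top H^{-1}x\le1$. The derivation of these facts in [4] uses only semidefiniteness.

For $\epsilon\in[0,1)$, we say that $(\gamma,H)$ has *margin* $\epsilon$ if for each $x$ there are $F$ and $\sigma$ with

$$\big(Y_x(F)/(1-\epsilon),\ \sigma\big)\in\mathcal D. \tag{7}$$

No regularity in $x$ is required. Condition (7) puts a factor $(1-\epsilon)^2$ in front of $\|x_t\|_P^2$ in (6) and tightens the input bound by the factor $1-\epsilon$. Margin $0$ is necessary for a solution of any degree.

**Remark 1.** Suppose the plant is known and the input is unconstrained. Let $\mathcal B(x)=B+\tilde B(I_m\otimes x)$. For any $\bar P\succ0$, completing the square shows that

$$F(x)=-(R+\mathcal B^\top\bar P\mathcal B)^{-1}\mathcal B^\top\bar PA=-R^{-1}\mathcal B^\top(\bar P^{-1}+\mathcal BR^{-1}\mathcal B^\top)^{-1}A$$

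minimizes $(A+\mathcal BF)^\top\bar P(A+\mathcal BF)+F^\top RF$ in the semidefinite order. The model-based design condition [4, Eq. (16)] is an upper bound on this matrix. By Cramer's rule and the Cauchy–Binet formula, $\alpha=\min\{n,m\}$ therefore suffices, however small the margin is.

## III. Bounds on the Controller Degree

Section III-A establishes the upper bound. Section III-B shows how a trajectory can force sign changes on a controller, and Section III-C uses this to prove the lower bounds.

### A. An Upper Bound Independent of the Data

We first choose a Euclidean norm adapted to $\mathcal D$. This step removes all dependence on the conditioning of the data.

**Lemma 1.** Let Assumption 1 hold, and suppose that $\mathcal D$ contains a pair with $Y\ne0$. Then $H\succ\frac\gamma cI$ and $\mathcal D$ is compact. Moreover, there are $W\succ0$ and $\sigma^0\ge0$ such that the norm $|Y|=\operatorname{tr}(WYHY^\top)^{1/2}$ satisfies:

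i) $|Y|\le\sqrt q$ for all $(Y,\sigma)\in\mathcal D$;

ii) $(Y,\sigma^0)\in\mathcal D$ whenever $|Y|\le1$.

*Proof.* By the Schur complement, $(Y,\sigma)\in\mathcal D$ if and only if $(YHY^\top,\sigma)$ belongs to the closed convex set

$$\mathcal C=\{(S,\sigma):S\succeq0,\ \sigma\ge0,\ JSJ^\top\preceq\Xi(\sigma),\ J_uSJ_u^\top\preceq S_u^{-1}\}.$$

Let $\theta$ be strictly consistent, with residuals $r_i=x_{i+1}^d-\theta z_i$, so that $G^{-1}-r_ir_i^\top\succ0$. Evaluating (3) at $(w,\theta^\top w,0)$ and at $(0,\zeta,0)$ gives, on $\mathcal C$,

$$\sum_i\sigma_i(G^{-1}-r_ir_i^\top)\preceq H-\tfrac\gamma cI,\qquad S\preceq\sum_i\sigma_iz_iz_i^\top.$$

Thus $\mathcal C$ and $\mathcal D$ are compact. A pair with $S\ne0$ has $\sigma\ne0$, which gives $H\succ\frac\gamma cI$.

Since $Z$ has full row rank, (3) is positive definite when all $\sigma_i$ equal a sufficiently small positive number. Hence $\mathcal C$ contains a pair with $S\succ0$. Let $(S^0,\sigma^0)$ maximize $\det S$ over $\mathcal C$, and put $W=(S^0)^{-1}$.

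Differentiating $\log\det$ along segments starting at $S^0$ gives $\operatorname{tr}(WS)\le q$ on $\mathcal C$, which proves i). Statement ii) follows from $YHY^\top\preceq|Y|^2S^0$. ∎

The controller in the next theorem is obtained by averaging feasible matrices with rational weights and then projecting the average.

**Theorem 1.** Let Assumption 1 hold, and let $(\gamma,H)$ have margin $\epsilon\in(0,1)$. Then $(\gamma,H)$ has a solution of degree $2\alpha$ with

$$\alpha\le\frac{30\,m(nq+1)\sqrt q}{\epsilon}\le\frac{210\,(nm)^{5/2}}{\epsilon}.$$

Its gain and multipliers satisfy (7) with $\epsilon/2$ in place of $\epsilon$. If $n=1$, it is an SOS solution.

*Proof.* The proof has four parts. Distances refer to the norm of Lemma 1.

**Part I: Projection.** Let

$$\mathcal K=\{Y:(Y/(1-\epsilon),\sigma)\in\mathcal D\text{ for some }\sigma\}.$$

By Lemma 1, this is a convex body in $\mathbb R^{q\times n}$ of diameter at most $2\sqrt q$. For $Y\in\mathcal K$, let $\sigma(Y)$ be the admissible multiplier of least Euclidean norm. This function is bounded and semialgebraic, hence integrable.

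The affine space $\mathcal A_x=\{Y_x(F):F\in\mathbb R^{m\times n}\}$ meets $\mathcal K$ for every $x$. Therefore,

$$s(x,Y):=\frac{\operatorname{dist}(Y,\mathcal A_x)}{2\sqrt q}\in[0,1]\quad\text{for }Y\in\mathcal K.$$

Write $Y_x(F)=E_0+E(x)F$, where $E_0=[I;0;0]$ and $E(x)=[0;I_m;I_m\otimes x]$. The point of $\mathcal A_x$ nearest to $Y$ has gain

$$F(x,Y)=(E^\top WE)^{-1}E^\top W(Y-E_0). \tag{8}$$

Set $d_0=\det(E^\top WE)$. By Cramer's rule, $d_0$ and $d_0s^2$ are polynomials in $x$ of degree at most $2m$, and $d_0F$ has degree at most $2m-1$.

The polynomial $d_0$ is strictly SOS. Indeed, write $W=\eta I+V^\top V$ with $\eta>0$. By the Cauchy–Binet formula, $d_0$ is the sum of the squared maximal minors of $[\sqrt\eta E;VE]$. One of these minors is a nonzero constant.

**Part II: Weights.** Let $D=nq+1$, and let $k$ be the smallest odd integer with $k\ge28\sqrt q/\epsilon$. Define the even polynomial $\psi$ of degree $k-1$ by

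$$\psi(\sin\vartheta)=\frac{\sin k\vartheta}{k\sin\vartheta}.$$

Then $|\psi(s)|\le1/(ks)$ on $(0,1]$. If $0\le ks\le1$, then $ks\le k\arcsin s\le\pi/2$, so $\psi(s)\ge\sin1>4/5$. We use the weight

$$\phi(x,Y)=\psi(s(x,Y))^{2D}+(2k)^{-D}.$$

All integrals below are over $Y\in\mathcal K$, with volume normalized to one.

Fix $x$, and let $V(t)$ be the volume of $\{Y\in\mathcal K:s(x,Y)\le t\}$. Contracting $\mathcal K$ towards a point of $\mathcal K\cap\mathcal A_x$ shows that

$$V(\lambda t)\le\lambda^{D-1}V(t)\quad\text{for }\lambda\ge1.$$

In particular, $V_1:=V(1/k)\ge k^{1-D}$. Also,

$$\int\phi\ge(4/5)^{2D}V_1\ge2^{-D}V_1.$$

For $l\ge2$, the set $\{2^l<ks\le2^{l+1}\}$ contributes at most

$$2^{l+1}\cdot2^{-2Dl}\cdot2^{(l+1)(D-1)}V_1=2^{-D(l-1)}V_1$$

to $\int ks\,\psi^{2D}$. These contributions sum to at most $2^{1-D}V_1$. The constant term of $\phi$ contributes at most $k(2k)^{-D}\le2^{-D}V_1$ to $\int ks\,\phi$. The set $\{ks\le4\}$ contributes at most $4\int\phi$. Consequently, $\int ks\,\phi\le7\int\phi$, and

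$$\frac{\int\operatorname{dist}(Y,\mathcal A_x)\,\phi}{\int\phi}\le\frac{14\sqrt q}{k}\le\frac\epsilon2. \tag{9}$$

**Part III: Feasibility.** Define

$$\bar Y=\frac{\int Y\phi}{\int\phi},\qquad\bar\sigma=\frac{\int\sigma(Y)\phi}{\int\phi},\qquad F^\star(x)=F(x,\bar Y).$$

Convexity gives $(\bar Y/(1-\epsilon),\bar\sigma)\in\mathcal D$. Distance to an affine space is convex, so (9) shows that $\Delta=Y_x(F^\star)-\bar Y$ satisfies $|\Delta|\le\epsilon/2$. By Lemma 1, $(2\Delta/\epsilon,\sigma^0)\in\mathcal D$.

Combine these two pairs with weights $\lambda=(1-\epsilon)/(1-\epsilon/2)$ and $1-\lambda$. The result is

$$\Big(\frac{Y_x(F^\star)}{1-\epsilon/2},\ \sigma^\star\Big)\in\mathcal D,\qquad\sigma^\star=\lambda\bar\sigma+(1-\lambda)\sigma^0.$$

**Part IV: Degrees.** The function $\tilde\phi=d_0^{D(k-1)}\phi$ is a polynomial in $x$ of degree at most $2mD(k-1)$. It is the sum of a square and the strictly SOS polynomial $(2k)^{-D}d_0^{D(k-1)}$. Set

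$$d=d_0\int\tilde\phi,\qquad K=\int d_0F(x,Y)\tilde\phi,\qquad\tau=d_0\int\big(\lambda\sigma(Y)+(1-\lambda)\sigma^0\big)\tilde\phi.$$

Integrating Gram matrices shows that $d$ is strictly SOS and that each $\tau_i$ is SOS. Since (8) is affine in $Y$, we have $K/d=F^\star$. Moreover, $\tau/d=\sigma^\star$.

The degree requirements hold with $\alpha=m(D(k-1)+1)\le mDk$. Finally, $k\le30\sqrt q/\epsilon$, $q\le3nm$ and $D\le4n^2m$. ∎

The margin is usually unknown before the design. The next result replaces it by quantities chosen by the user.

**Corollary 1.** Let Assumption 1 hold, let $(\gamma,H)$ have a solution of any degree, and let $\beta\in(0,1]$. After multiplying $\gamma$, $c$ and $S_u^{-1}$ by $1+\beta$, there is a solution with the same $H$ and

$$\alpha\le840\,(nm)^{5/2}\frac{c}{\beta\lambda_{\min}(Q)}.$$

*Proof.* We verify margin $\epsilon=\beta\lambda_{\min}(Q)/(4c)$ for the new parameters, keeping the given gains and multipliers. This amounts to replacing the lower right blocks in (4) by $(1-\epsilon)^2H$.

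The second LMI holds because $(1+\beta)(1-\epsilon)^2\ge(1+\beta)(1-\beta/2)\ge1$.

In the first LMI, $\gamma/c$ is unchanged. Let $\Phi=\Gamma Y_x(F)H$. After taking the Schur complement of the block belonging to $e$, it suffices to show that

$$(1-\epsilon)^2H-\frac{\Phi^\top\Phi}{(1+\beta)\gamma}\succeq H-\frac{\Phi^\top\Phi}{\gamma}.$$

Lemma 1 gives $\Phi^\top\Phi/\gamma\succeq HQH/\gamma\succeq\lambda_{\min}(Q)H/c$. The claim follows from $\beta/(1+\beta)\ge\beta/2$ and $1-(1-\epsilon)^2\le2\epsilon$. Now apply Theorem 1. ∎

**Remark 2.** The degree bound does not depend on the data, but the denominator does. For fixed $(\gamma,H)$, the SOS conditions are jointly linear in $(d,K,\tau)$. Thus, for $n=1$, a solution of the stated degree can be found by one semidefinite program, without evaluating the integrals in the proof.

### B. Data that Force Sign Changes

From now on, $n=1$ and $G=\bar\omega^{-2}$, where the noise bound $\bar\omega\in(0,1]$ is arbitrary. We use finitely many *witness plants*

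$$x_{t+1}=x_t+g_j(x_t)^\top u_t+\omega_t, \tag{10}$$

where each $g_j:\mathbb R\to\mathbb R^m$ is affine.

Call a controller *weakly stabilizing* if no plant in $\Sigma$ has a noise-free closed-loop trajectory that remains in $[1,\infty)$ forever. Every controller that globally asymptotically stabilizes all consistent plants has this property. By (6), so does every solution.

**Lemma 2.** Let $1\le y_0<\dots<y_M$, and let witnesses $g_0,\dots,g_M$ be consistent with the data. Suppose that, for a fixed $l$, each $g_j(y_j)$ is a positive multiple of $(-1)^j\mathbf e_l$. Then every continuous weakly stabilizing controller satisfies $(-1)^ju_l(y_j)<0$ for all $j$. If it has the form (2), then $2\alpha>M$.

*Proof.* If $(-1)^ju_l(y_j)\ge0$, the closed-loop map $f$ of witness $j$ satisfies $f(y_j)\ge y_j$. By continuity, either $f$ has a fixed point in $[y_j,\infty)$, or $f(x)>x$ on this entire ray. Both cases contradict weak stabilization.

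For (2), the $l$th entry of $K$ therefore changes sign at least $M$ times, so $2\alpha-1\ge M$. ∎

We also need data that keep the witnesses consistent and still make the design feasible. We say that the data *admit margin* $\epsilon$ if, for all $Q,R,S_x,S_u\succ0$, there are $c$, $\gamma$ and $H\le S_x^{-1}$ such that $(\gamma,H)$ has margin $\epsilon$. If $\epsilon>0$ and Assumption 1 holds, Theorem 1 then makes the program of [4] feasible for $x_t^2\le H$ and sufficiently large $\alpha$.

A *test* is a triple $(s,v,\mu)\in[0,4]\times\mathbb R^m\times[-1,1]$ such that

$$\mu\le v^\top g_j(s)\le1\quad\text{for every witness }j.$$

The following lemma turns a list of tests into a single trajectory.

**Lemma 3.** Let $N$ tests $(s_i,v_i,\mu_i)$ and $\epsilon_0>0$ be given. Suppose that, for each $x\in\mathbb R$, some probability vector $\pi$ satisfies

$$\sum_i\pi_i(s_i-x)v_i=0,\qquad\sum_i\pi_i\mu_i\ge\epsilon_0. \tag{11}$$

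Then there is a trajectory of length $O(N+m+1/\bar\omega)$ that satisfies Assumption 1, is strictly consistent with every witness, and admits margin $\epsilon_0/32$.

*Proof.* **Part I: The trajectory.** Add the $2m$ tests $(s,\eta'\mathbf e_l,-1)$, where $s\in\{0,4\}$ and $\eta'>0$ is small. Put $\eta=\epsilon_0/16$.

Start at $x_0^d=4$, apply zero input, and record $x_1^d=4-(1-\eta)\bar\omega$. Then visit the test states in decreasing order, using zero input and steps of length at most $\bar\omega/2$. For each test, apply $\bar\omega v_i/2$ at $s_i$ and record the successor

$$s_i+\bar\omega(1-\eta+\mu_i/2).$$

Return to $s_i$ in three zero-input steps of equal length.

At a test sample, the residual of witness $j$ is

$$\bar\omega\big[1-\eta-\tfrac12(v_i^\top g_j(s_i)-\mu_i)\big]\in[-\eta\bar\omega,(1-\eta)\bar\omega].$$

All other residuals also have modulus below $\bar\omega$. Thus any witness can serve as the true plant. The first sample and the added tests give $Z$ full row rank.

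**Part II: A combination of samples.** Fix $x$, and take $\pi$ from (11). Define $p\in\mathbb R^T$ by assigning $-\pi_i/(4\bar\omega)$ to the sample of test $i$, and

$$p_0=\frac14\Big(1+\frac1{4\bar\omega}\sum_i\pi_is_i\Big)$$

to the first sample. All other entries are zero. By (11),

$$Zp=Y_x(F),\qquad F=-\tfrac18\sum_i\pi_iv_i.$$

The gain $F$ is bounded uniformly in $x$. Furthermore, $\bar\omega\|p\|_1\le3/4$ and

$$X_+p=1-(1-\eta)\bar\omega\|p\|_1-\tfrac18\sum_i\pi_i\mu_i>0.$$

With $\epsilon=\epsilon_0/32$, it follows that

$$|X_+p|+\bar\omega\|p\|_1\le1+\eta-\epsilon_0/8=1-2\epsilon. \tag{12}$$

**Part III: The margin.** Let $Y=Y_x(F)$ and $r_i=wx_{i+1}^d-\zeta^\top z_i$. Then $\zeta^\top Y=wX_+p-\sum_ip_ir_i$. The Cauchy–Schwarz inequality and (12) give

$$(\zeta^\top Y+e^\top\Gamma Y)^2\le(1-\epsilon)\Big[|X_+p|w^2+\sum_i\frac{|p_i|}{\bar\omega}r_i^2+\frac{\|\Gamma Y\|^2}{\epsilon}\|e\|^2\Big].$$

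The first LMI in (7) requires (3) to dominate $H(1-\epsilon)^{-2}$ times the left-hand side. Choose

$$\sigma_i=\frac{H|p_i|}{(1-\epsilon)\bar\omega},\qquad\gamma=\frac{2H}{\epsilon}\sup_x\,(Q+F^\top RF),\qquad c=\frac{\gamma}{\epsilon H}.$$

The terms in $r_i^2$ then match, and the term in $\|e\|^2$ is dominated. The term in $w^2$ is dominated by (12), since $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$.

The second LMI reads $HF^\top S_uF\le(1-\epsilon)^2$. This and $H\le S_x^{-1}$ hold for sufficiently small $H>0$. ∎

### C. Lower Bounds

The first lower bound shows that a short trajectory can require exponential degree.

**Theorem 2.** Let $m\ge3$ be odd, let $\nu\ge2$ be an integer, and let $\bar\omega\in(0,1]$. There is a trajectory with one state, $m$ inputs and length $O(m\nu+1/\bar\omega)$ such that:

i) Assumption 1 holds, and the data admit margin $1/(5000\,\nu^{m-1})$;

ii) every weakly stabilizing controller (2) satisfies $2\alpha>\nu^{(m-1)/2}$.

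*Proof.* Write $m=2r+1$ and $M=\nu^r$.

**Part I: Witnesses.** The map $\chi(t)=\operatorname{dist}(\nu t,2\mathbb Z)$ sends $[0,1]$ to itself. It is $\nu$-Lipschitz and has slope $\pm\nu$ between consecutive multiples of $1/\nu$. For $j\in\mathbb I_{[0,M]}$, define

$$t_0=j/M,\qquad t_{l+1}=\chi(t_l),\qquad y=1+t_0,\qquad\rho=\frac1{(3-y)(4-y)}\in[\tfrac16,\tfrac12].$$

Then $t_r=\operatorname{dist}(j,2\mathbb Z)=j\bmod2$. The first three entries of $g_j(x)$ are

$$\frac{x-y}{3-y},\qquad\frac{x-y}{4-y},\qquad\Big(1-\frac x3\Big)\rho\,(1-2t_r).$$

The remaining $2r-2$ entries are

$$\Big(1-\frac xy\Big)\rho\,t_l,\qquad\Big(1-\frac xy\Big)\rho\,t_l^2,\qquad l\in\mathbb I_{[1,r-1]}.$$

At $x=y$, only the third entry is nonzero, and its sign is $(-1)^j$. By Lemmas 2 and 3, it remains to find $O(r\nu)$ tests satisfying (11) with $\epsilon_0=1/(144M^2)$.

**Part II: Tests.** Regard $t_0,\dots,t_r$ as independent variables, and write $g(x)$ for the expressions above. Let

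$$\mathcal P=\operatorname{span}\{1,\ t_0,t_0^2,\ \dots,\ t_{r-1},t_{r-1}^2,\ t_r\}.$$

The polynomials $(3-y)(4-y)$, $y(4-y)$ and $y(3-y)$ are linearly independent. Hence the constant $1$ and the entries of $g(0)$ form a basis of $\rho\mathcal P$. Every $f\in\mathcal P$ therefore has a unique representation

$$\rho f=v(f)^\top g(0)+a(f), \tag{13}$$

with $v$ and $a$ linear in $f$.

For $\xi\in[0,1]$, define the following elements of $\mathcal P$:

$$\varphi_l(\xi)=(t_l-\xi)^2\quad(l<r),\qquad\varphi_r(\xi)=(\xi-\tfrac12)(1-2t_r)+\xi^2-\xi+\tfrac12,$$

$$f_l(\xi)=\varphi_l(\xi)-\nu^{-2}\varphi_{l+1}(\chi(\xi))\quad(l<r).$$

On each witness, $t_r\in\{0,1\}$, so $\varphi_r(\xi)=(t_r-\xi)^2$. The Lipschitz property of $\chi$ thus gives $0\le f_l(\xi)\le1$ on each witness.

Between consecutive multiples of $1/\nu$, the terms in $\xi^2$ cancel in $f_l(\xi)$. Therefore, as an element of $\mathcal P$, $f_l(\xi)$ is a convex combination of the $f_l(i/\nu)$.

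We use the following tests:

- $(0,v(f),-a(f))$ for $f=f_l(i/\nu)$ with $l<r$ and $i\in\mathbb I_{[0,\nu]}$, and for $f\in\{t_0,\,1-t_0,\,\varphi_0(0),\,\varphi_0(1)\}$;
- $(0,v(1),\frac16-a(1))$;
- $(3,\pm\mathbf e_1,\pm1)$, $(4,\pm\mathbf e_2,\pm1)$ and $(3,\pm\mathbf e_3,0)$, with matching signs.

To check them, note that $a(1)=a(t_0^2)=-a(t_0)=1/12$ and $a(t_r)=1/24$, while $a$ vanishes on the other listed monomials. Thus $|a(f)|\le1/3$ for every $f$ used. Equation (13) shows that the first two groups are tests. In the last group, $v^\top g_j(s)=\mu$ for every $j$. There are $r(\nu+1)+11$ tests in total.

**Part III: Combining the tests.** Fix $x$. Let $\xi_0$ be the point of $[0,1]$ nearest to $x-1$, and set $h=|x-1-\xi_0|$ and $\xi_{l+1}=\chi(\xi_l)$. With $f_*=t_0$ for $x\le2$ and $f_*=1-t_0$ otherwise,

$$(y-x)^2=\varphi_0(\xi_0)+2hf_*+h^2.$$

We decompose $f=(y-x)^2+\delta(1-2t_r)$ for a suitable $\delta$.

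If $h>1/2$, take $\delta=0$ and $\lambda=h^2$. Then

$$f=\varphi_0(\xi_0)+2hf_*+\lambda,\qquad\xi_0\in\{0,1\}.$$

If $h\le1/2$, take $\delta=(\frac12-\xi_r)/M^2$. Telescoping gives

$$f=\sum_{l<r}\nu^{-2l}f_l(\xi_l)+2hf_*+\lambda,\qquad\lambda=h^2+\frac{\xi_r^2-\xi_r+1/2}{M^2}\ge\frac1{4M^2}.$$

In both cases, we obtain nonnegative weights on the tests at $s=0$. Their weighted vectors sum to $v(f)$, and their weighted lower bounds sum to $\lambda/6-a(f)$. Dividing (13) by $\rho$ and evaluating the resulting polynomial identity at $y=0,3,4$ gives

$$a(f)=\frac{x^2}{12},\qquad v(f)=-\frac{(3-x)^2}{3}\mathbf e_1+\frac{(4-x)^2}{4}\mathbf e_2+\delta\mathbf e_3.$$

Now put

$$\kappa_1=\frac{x(x-3)}3,\qquad\kappa_2=\frac{x(4-x)}4,\qquad\kappa_3=\frac{x\delta}{3-x},$$

where $\kappa_3=0$ if $h>1/2$. Give weight $|\kappa_l|$ to the test in the last group with vector $\operatorname{sign}(\kappa_l)\mathbf e_l$. Then

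$$-xv(f)+(3-x)(\kappa_1\mathbf e_1+\kappa_3\mathbf e_3)+(4-x)\kappa_2\mathbf e_2=0,$$

which is the equality in (11). Since $\kappa_1+\kappa_2=a(f)$, the weighted lower bounds now sum to $\lambda/6$.

It remains to normalize the weights. If $h\le1/2$, then $x\in[\frac12,\frac52]$ and $|\delta|\le1/8$. The total weight is at most

$$\tfrac43+1+\tfrac38+\tfrac34+1+\tfrac58<6.$$

If $h>1/2$, then $|x|,|x-3|\le5h$ and $|4-x|\le7h$. The total weight is at most

$$1+2h+h^2+\tfrac{25}3h^2+\tfrac{35}4h^2<27h^2.$$

The normalized lower bound is thus at least $1/(144M^2)$ in the first case, and at least $1/162\ge1/(144M^2)$ in the second. ∎

**Remark 3.** Fix $\bar\omega$. With $\nu=4$, Theorem 2 gives $T=O(m)$, $\log(1/\epsilon)=O(m)$ and $2\alpha>2^{m-1}$. Hence no bound polynomial in $m$, $T$ and $\log(1/\epsilon)$ exists. With $m=3$, the required degree can grow linearly in $T$, so no bound in terms of $n$ and $m$ alone exists. In contrast, Remark 1 gives $\alpha=1$ for a known scalar plant.

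The examples of Theorem 2 force a degree of order $\epsilon^{-1/2}$. Longer trajectories attain the exponent in Theorem 1.

**Theorem 3.** Let $r,\ell\ge1$ be integers, let $M=2^\ell$, and let $\bar\omega\in(0,1]$. There is a trajectory with one state, $m=O(r\ell^3)$ inputs and length $O(rM+1/\bar\omega)$ such that:

i) Assumption 1 holds, and the data admit margin $\epsilon=1/(1280M)$;

ii) every weakly stabilizing controller (2) satisfies $2\alpha\ge rM$.

In particular, $\alpha=\Omega\big(m/(\epsilon\log^3(1/\epsilon))\big)$.

*Proof.* **Part I: Comparison vectors.** We need vectors $\Phi_0,\dots,\Phi_M$ and $\Psi_0,\dots,\Psi_{M-1}$ in dimension $m_0=O(\ell^3)$ with

$$\Phi_i^\top\Psi_j\in\begin{cases}[\frac12,\frac32],&j<i,\\[2pt] [-\frac32,-\frac12],&j\ge i.\end{cases} \tag{14}$$

This is a known bound on approximate rank, see [18]. We include the argument.

First index the coordinates by the dyadic subintervals of $\mathbb I_{[0,M-1]}$. Let $\Psi_j$ indicate the $\ell+1$ intervals containing $j$. Partition each of $\{j<i\}$ and $\{j\ge i\}$ into at most $\ell$ dyadic intervals. Let $\Phi_i$ equal $+1$ on the intervals of the first partition, $-1$ on those of the second, and zero elsewhere. The inner products are $\pm1$ with the required signs, and $\|\Phi_i\|\|\Psi_j\|\le2\ell$.

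The Johnson–Lindenstrauss lemma [19] maps any $N$ vectors to dimension $O(\eta^{-2}\log N)$, changing each inner product by at most $\eta$ times the product of the norms. Taking $\eta=1/(4\ell)$ gives (14).

**Part II: Witnesses.** Use $r$ blocks of $m_0$ inputs and one further input. For $j\in\mathbb I_{[0,rM-1]}$, let $y_j=1+j/(rM)$. Witness $j$ belongs to block $b=\lfloor j/M\rfloor$, so that

$$y_j\in I_b:=[1+b/r,\ 1+(b+1)/r].$$

Block $b$ of $g_j(x)$ is $(x-y_j)\Psi_{j\bmod M}$. Its other blocks are zero, and its last entry is $(-1)^j$. Lemma 2 gives ii) once these witnesses are consistent with the data.

**Part III: Tests.** Divide $[0,3]$ into closed cells of length $1/(2rM)$. Each cell $I$ contains at most one $y_j$, necessarily as an endpoint. Define $v_I$ by choosing its block $b$ as

$$\frac{\Phi_i}{\operatorname{dist}(I,I_b)+2/r},$$

where $i$ is the number of witnesses in block $b$ with $y_j\le\min I$. The last entry of $v_I$ is $(-1)^j/(20M)$ if some $y_j$ lies in $I$, and zero otherwise.

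Let $s\in I$, and let witness $j$ belong to block $b$. By (14), the blocks contribute to $v_I^\top g_j(s)$ an amount between $\frac12$ and $\frac32$ times

$$\frac{|s-y_j|}{\operatorname{dist}(I,I_b)+2/r}.$$

This ratio is at most one. If $y_j\notin I$, then $|s-y_j|\ge\max\{\operatorname{dist}(I,I_b),1/(2rM)\}$, so the ratio is at least $1/(5M)$. If $y_j\in I$, the last entry contributes $1/(20M)$. In both cases,

$$\frac1{20M}\le v_I^\top g_j(s)\le2.$$

Thus $(s,v_I/2,1/(40M))$ is a test at each endpoint $s$ of $I$. For $x\in I$, the barycentric coordinates of $x$ satisfy (11) with $\epsilon_0=1/(40M)$.

Finally, let $v_*$ have all blocks equal to $\Phi_M$ and last entry zero. Then $(0,-v_*/3,1/6)$ and $(3,v_*/3,1/6)$ are tests. For $x\notin[0,3]$, weights proportional to $|x-3|$ and $|x|$ satisfy (11).

There are $O(rM)$ tests, and $m=O(rM)$. Lemma 3 completes the proof. ∎

**Remark 4.** Taking $r=1$ and $\ell\to\infty$ shows that Theorem 1 cannot hold with a bound of the form $\operatorname{poly}(n,m)\,\epsilon^{-a}$ for any $a<1$. Taking $\ell=1$ shows that the degree can grow linearly in $m$ even at a fixed margin.

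## IV. Example

We evaluate the construction of Theorem 2 for $m=21$, $\nu=4$ and $\bar\omega=0.01$. The numbers follow from the proofs and are not simulation results.

The construction uses 61 tests, and Lemma 3 adds 42 to ensure full rank. Each test takes four samples. The initial sample and the return to $x=4$ take three more, and moving from $4$ to $0$ takes 800. Hence $T=1215$.

For these data, the SOS program is feasible for suitable tuning and sufficiently large $\alpha$. However, the third input of every continuous weakly stabilizing controller changes sign at least $4^{10}=1\,048\,576$ times in $[1,2]$. Therefore $\alpha>524\,288$ for every choice of denominator.

The sign changes occur at states 100 to 200 times larger than the noise bound. Requiring Lyapunov decrease only on a bounded region containing $[1,2]$ would not remove them. Nevertheless, the proof computes a suitable gain at any given state from ten evaluations of $\chi$ and a few arithmetic operations. In this example, the feedback is cheap to evaluate, although any representation of the form (2) has very high degree.

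## V. Conclusion

We bounded the degree of the rational controllers used in bilinear data-driven min-max MPC. For full-rank, strictly consistent data and relative margin $\epsilon$, degree $O((nm)^{5/2}/\epsilon)$ suffices, and the exponent of $1/\epsilon$ is optimal among bounds polynomial in the dimensions. Without a lower bound on the margin, $O(m)$ samples of a scalar plant can force a degree exponential in $m$.

Two questions remain open. For $n=1$, the optimal exponent of $m$ lies between $1$ and $5/2$. For $n\ge2$, we do not know whether the SOS certificate obeys a degree bound comparable to that of the controller.

## References

[1] R. R. Mohler. *Bilinear Control Processes*. Academic Press, 1973.

[2] M. Vatani, M. Hovd, and S. Olaru. Control design and analysis for discrete time bilinear systems using sum of squares methods. In *Proc. 53rd IEEE CDC*, pages 3143–3148, 2014.

[3] R. Strässer, J. Berberich, and F. Allgöwer. Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency. *European Journal of Control*, 101367, 2025.

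[4] Y. Xie, J. Berberich, R. Strässer, and F. Allgöwer. Bilinear data-driven min-max MPC: Designing rational controllers via sum-of-squares optimization. In *Proc. 64th IEEE CDC*, pages 1042–1047, 2025. arXiv:2504.04870.

[5] Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, and F. Allgöwer. A Koopman set-membership approach for nonlinear data-driven control with stability guarantees. arXiv:2606.01378, 2026.

[6] P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters*, 51:165–169, 2004.

[7] M. Korda, D. Henrion, and C. N. Jones. Controller design and value function approximation for nonlinear dynamical systems. *Automatica*, 67:54–66, 2016.

[8] M. Korda, D. Henrion, and C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. *Systems & Control Letters*, 100:1–5, 2017.

[9] C. Schlosser, M. Tacchi, and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

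[10] A. Taveira Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[12] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[13] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[14] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[15] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[16] M. Telgarsky. Neural networks and rational functions. In *Proc. ICML*, 2017.

[17] M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms. I. *Mathematische Zeitschrift*, 171:1–26, 1980.

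[18] N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *Proc. STOC*, 2013.

[19] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.
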